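# How Isotropic Must the Sampling Be? A Sharp Threshold for EGOP Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

EGOP reparameterization runs Adagrad in the eigenbasis of an expected gradient outer product. Its theory assumes that gradients are sampled from an exactly isotropic distribution. We determine how much anisotropy the method tolerates on quadratic objectives in dimension $d$. Suppose the second-moment matrix of the sampling distribution has condition number $\exp(a/\log d)$. If $a<\pi^2$, Adagrad's cumulative squared error is polynomial in $d$, whatever the condition number of the Hessian. If $a>\pi^2$, its worst-case value is $\exp(d^{1-\pi^2/a+o(1)})$, even with the best step size. Monte Carlo error is much less harmful. With no assumption on the spectrum, $O(d)$ Gaussian gradient samples remove the dependence on the condition number. With $O(d\log d)$ samples, random initialization and sufficiently wide sampling, the dependence on dimension disappears too.

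## 1 Introduction

Adagrad [1] keeps one learning rate per coordinate, so its behavior depends on the basis. DePavia, Cruzado, Liang, Charisopoulos and Willett [2] choose the basis by drawing points from a distribution $\rho$, averaging the outer products of the gradients at those points, and taking eigenvectors. For a quadratic and an isotropic $\rho$ centered at the minimizer, the exact average yields the eigenbasis of the Hessian. Adagrad then splits into scalar problems, and the condition number plays no role.

Exact isotropy is never available. A finite sample is not isotropic, and neither is the layer-dependent initialization used as $\rho$ in several experiments of [2]. Their guarantees require isotropy, which leads us to ask:

> ***How far from isotropic can the sampling distribution be before EGOP reparameterization stops removing the condition number?***

One might expect any constant-factor anisotropy to be harmless, since the reparameterized Hessian is then within a constant factor of a diagonal matrix. This is false. After each coordinate is rescaled, the gradient field that Adagrad follows is nearly orthogonal, but it need not be near the identity. Anisotropy $\alpha$ can turn it through an angle of about $(\alpha/2\pi)\log d$. The threshold occurs where this is a right angle.

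**Contributions.** **(1)** We show that Adagrad passes from polynomial to stretched-exponential worst-case behavior at anisotropy $\pi^2/\log d$, and we find the exact exponent beyond that point (Theorem 1). **(2)** For every fixed positive anisotropy, we construct problems on which Adagrad needs a power of the condition number to get close to the minimizer, at every step size (Theorem 2). **(3)** We prove that $O(d)$ Gaussian gradient samples suffice, although their anisotropy is far above the threshold (Theorem 3). This supports the empirical rule $M\approx d$ of [2].

### 1.1 Related Work

**Guarantees for adaptive methods.** The analysis in [2] builds on bounds in terms of the sum of the coordinate-wise smoothness constants [3, 4]. That quantity cannot detect our threshold. At anisotropy $\alpha$ it is within a factor $e^{\alpha/2}$ of its minimum over all bases, on both sides of the threshold. Those works bound function values or gradient norms, whereas we bound the distance to the minimizer.

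Adagrad's invariance to rescaling gradient coordinates is well known, as is its benefit for diagonal Hessians [5]. The closest work on nearly diagonal Hessians is by Das et al. [6], who also normalize gradients by a diagonal matrix. For a variant of momentum-free Adam and condition number $\kappa$, they obtain $\tilde O(\min(d,\kappa))$ iterations for diagonal Hessians and $\tilde O(\min(d\sqrt{d\kappa},\kappa))$ for diagonally dominant ones. For Adagrad, we identify in spectral terms when the dependence on $\kappa$ can be removed off the diagonal case.

**Estimating eigenbases.** The sample bound invoked in [2] needs spectral gaps [7]. Relative bounds for sample eigenvalues need none [8], but Theorem 2 shows that a relative spectral approximation is not enough for Adagrad. Lemma 9 supplies the stronger property we need.

**Perturbation of the square root.** The logarithm comes from triangular truncation, whose norm is asymptotic to $\pi^{-1}\log d$ [9, 10]. Mathias [11] showed that this logarithm enters relative perturbation bounds for the matrix square root. Lemmas 5 and 6 adapt his ideas. Our hard instance uses the classical function $(1-z)^{i\beta}$, which has nearly constant modulus and unbounded phase. The way errors grow along it resembles string instability in control theory [12].

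### 1.2 Notation

We write $x(i)$ for the $i$th entry of $x$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=\langle x,Ax\rangle$. Logarithms are natural and $d\ge2$. The positive constants $c,C$ may change from line to line. They never depend on $d$, the Hessian or the step size. A matrix $B$ is *$\gamma$-monotone* if $\langle x,Bx\rangle\ge\gamma\|x\|^2$ for all $x$.

## 2 EGOP Reparameterization with Anisotropic Sampling

Let $f(\theta)=\frac12\|\theta-\theta^*\|_H^2$, where $H\succ0$ has condition number $\kappa$. Given $\rho$, put $S=\mathbb E_\rho[(\theta-\theta^*)(\theta-\theta^*)^\top]$ and assume $S\succ0$. Then
$$
\operatorname{EGOP}(f)=\mathbb E_\rho[\nabla f\,\nabla f^\top]=HSH=VD^2V^\top,
$$
with $V$ orthogonal and $D\succ0$ diagonal. The *anisotropy* of $\rho$ is $\log(\lambda_{\max}(S)/\lambda_{\min}(S))$.

Rescaling $S$ does not change $V$. At anisotropy at most $\alpha$, we therefore normalize its spectrum to lie in $[e^{-\alpha/2},e^{\alpha/2}]$. Every matrix between $e^{-\alpha/2}H^2$ and $e^{\alpha/2}H^2$ arises as such an EGOP. Our results thus also describe how much relative error an EGOP estimate may have.

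We run unconstrained Adagrad on $f\circ V$ with step size $\eta$ and stability parameter $\epsilon\ge0$, using the convention $0/0=0$. Let $x_t$ be the iterate minus $V^\top\theta^*$. Dividing the $i$th gradient coordinate by $D_{ii}$ gives
$$
x_{t+1}(i)=x_t(i)-\frac{\eta\,y_t(i)}{\sqrt{(\epsilon/D_{ii})^2+\sum_{s\le t}y_s(i)^2}},\qquad y_t=Bx_t,\quad B=D^{-1}V^\top HV. \tag{1}
$$
Since $B^{-1}B^{-\top}=V^\top SV$, the singular values of $B$ lie in $[e^{-\alpha/4},e^{\alpha/4}]$. In general $B$ is not symmetric.

We measure performance by the *cumulative error*
$$
\mathcal E=\sum_{t\ge0}\frac{\|x_t\|^2}{\|x_0\|^2}.
$$
At most $\mathcal E/\varepsilon^2$ iterates have relative error above $\varepsilon$. For gradient descent with the best constant step size, the worst-case $\mathcal E$ is of order $\kappa$. We call $(\eta,\epsilon)$ *admissible* if $d^{-3}\|x_0\|\le\eta\le\|x_0\|$ and $0\le\epsilon\le\eta\lambda_{\min}(H)$.

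## 3 Convergence Guarantees under Anisotropic Sampling

Let $\mathcal E^*(d,\alpha)$ be the supremum of $\inf_{\eta>0}\mathcal E$ at $\epsilon=0$. The supremum is over all $H\succ0$, all $\rho$ of anisotropy at most $\alpha$, all EGOP eigenbases, and all $x_0\neq0$. There is no restriction on $\kappa$.

**Theorem 1 (Sharp threshold).** *Fix $a>0$ and let $\alpha=a/\log d$. As $d\to\infty$,*
$$
\mathcal E^*(d,\alpha)\le d^{C(a)}\quad\text{if }a<\pi^2,\qquad\qquad \mathcal E^*(d,\alpha)=\exp\!\big(d^{\,1-\pi^2/a+o(1)}\big)\quad\text{if }a>\pi^2 .
$$
*Both upper bounds hold for every admissible $(\eta,\epsilon)$.*

The lower bound is a special case of the next result.

**Theorem 2 (Slow convergence in a nearly perfect basis).** *For every $a_0>\pi^2$ there are $c,C>0$ with the following property. Let $0<\alpha\le1$ and $d\ge Ce^{a_0/\alpha}$. There exist a Hessian with $\kappa\le e^{Cd}$, a Gaussian $\rho$ centered at $\theta^*$ with anisotropy at most $\alpha$, and an initial error with $\|x_0\|_\infty=1$, such that the EGOP has simple eigenvalues and*
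$$
\|x_t\|\ge\tfrac15\|x_0\|\qquad\text{for all } t\le\exp\!\big(c\,d\,e^{-a_0/\alpha}\big).
$$
*This holds for every $\eta>0$ when $\epsilon=0$, and for every $0<\eta\le e^d$ when $\epsilon>0$.*

For fixed $\alpha$, however small, this is a lower bound of $\kappa^{c(\alpha)}$ iterations. Yet operator monotonicity of the square root gives
$$
e^{-\alpha/4}D\preceq V^\top HV\preceq e^{\alpha/4}D. \tag{2}
$$
Gradient descent with the fixed diagonal preconditioner $D^{-1}$ therefore reaches the same accuracy in $O(\log\kappa)=O(d)$ steps. The basis admits an almost perfect diagonal preconditioner, and Adagrad fails to exploit it.

The upper bounds rest on a deterministic guarantee that needs neither symmetry nor a projection step.

**Proposition 3.** *Let $0<\gamma\le1$, $D\succeq\frac12\lambda_{\min}(H)I$, and let $(\eta,\epsilon)$ be admissible. Suppose a diagonal matrix $\Delta$ with $I\preceq\Delta\preceq\Gamma I$ makes $\Delta B\Delta^{-1}$ $\gamma$-monotone with norm at most $3$. Then $\mathcal E\le(d\Gamma)^C$, where $C=C(\gamma)$.*

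*If also $\Gamma=1$ and $\eta\le\frac\gamma9\min_i|y_0(i)|$, then $\|x_t\|^2\le d^Ce^{-t/d^C}\|x_0\|^2$ for all $t$.*

## 4 Estimating the EGOP from Samples

Now draw $M$ points from $\rho=\mathcal N(\theta_c,\varsigma^2I)$ and use any eigenbasis of the empirical EGOP, as in Algorithm 1 of [2]. Put $\mu=(\theta_c-\theta^*)/\varsigma$. As in Assumption 1 of [2], we suppose $\|\mu\|\le1$.

Even when $\mu=0$, the empirical distribution has anisotropy of order $\sqrt{d/M}$. Theorem 1 would thus call for on the order of $d\log^2d$ samples. Fewer are enough.

**Theorem 4 (Gap-free sample complexity).** *There are absolute constants $c,C$ such that the following hold for every $H\succ0$.*

1. *If $M\ge Cd$, then with probability at least $1-Ce^{-d}$, we have $\mathcal E\le d^C$ for all $x_0\ne0$ and all admissible $(\eta,\epsilon)$.*
2. *Suppose also that the initial point is drawn independently from $\rho$, with $\eta=d^{-3}\|x_0\|$ and $\epsilon=0$. Then with probability at least $1-C/d$, we have $\|x_t\|^2\le d^Ce^{-t/d^C}\|x_0\|^2$ for all $t$.*
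3. *Suppose $M\ge Cd\log d$ and $\|\mu\|^2\le c/\sqrt{\log d}$. Draw the initial point independently from $\rho$, and take $\eta=\varsigma$ and $\epsilon=0$. Then $\mathcal E\le C$ with probability at least $0.99-C/d$.*

In part 3, all but $O(\varepsilon^{-2})$ iterates have relative error at most $\varepsilon$, whatever $d$ and $\kappa$ are. No part assumes spectral decay, eigengaps or dense eigenvectors. With fewer than $d-1$ samples, the empirical EGOP has a null space of dimension at least two and does not determine a basis.

## 5 Conclusions and Limitations

EGOP reparameterization removes the condition number provided the rescaled gradient field stays monotone. Systematic anisotropy can destroy this property beyond $\pi^2/\log d$, while sampling noise of constant size does not.

Our results concern quadratics, exact gradients and unconstrained Adagrad. The lower bound uses a special initial point and an exponentially large condition number. Large $\kappa$ is essential to the mechanism: by Lemma 7, the angle is controlled by $\log\log\kappa$ as well as by $\log d$. We have not optimized the polynomial exponents, and we do not determine whether the error is polynomial at $a=\pi^2$. Extensions to Adam and to random initial points in Theorem 2 remain open.

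## A Proofs

**Notation for proofs.** We write $A\lesssim A'$ for $A\le CA'$, and $\asymp$ for a two-sided bound. The *scale* of $r>0$ is $\lfloor\log r\rfloor$. If $\omega_t^2=\omega_{t-1}^2+y_t^2$, we use the standard inequalities
$$
y_t^2/\omega_t^2\le2\log(\omega_t/\omega_{t-1}),\qquad y_t^2/\omega_t\le2(\omega_t-\omega_{t-1}). \tag{3}
$$
If $x_{t+1}=x_t-u_t$ and $y_t=\omega_tu_t$ are scalars with $\omega_t\ge0$ nondecreasing, then $2x_ty_t=\omega_t(x_t^2-x_{t+1}^2+u_t^2)$. Summation by parts gives the usual regret bound [1]:
$$
2\sum_{t\le T}x_ty_t\le\omega_T\max_{t\le T}x_t^2+\sum_{t\le T}\omega_tu_t^2. \tag{4}
$$

### A.1 Helper Lemmas

**Lemma 5.** *Let $r_1,\dots,r_d>0$ occupy $n$ distinct scales, and set $\mathcal T(E)_{ij}=\frac{r_j}{r_i+r_j}E_{ij}$. Then $\|\mathcal T(E)\|_F\le\|E\|_F$ and $\|\mathcal T(E)\|\le(\pi^{-1}\log n+C)\|E\|$.*

*Proof.* The first claim is immediate. Let $b_i$ be the scale of $r_i$, and let $k_i\in\{1,\dots,n\}$ be its rank among the occupied scales. Write
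$$
\frac{r_j}{r_i+r_j}=\frac12+\frac12\operatorname{sign}(k_j-k_i)+\Theta_{ij}.
$$
With $\phi_l=(2l-1)\pi/n$, every integer $|k|<n$ satisfies
$$
\operatorname{sign}(k)=\frac1n\sum_{l=1}^n\cot(\phi_l/2)\sin(k\phi_l).
$$
Indeed, $\cot(\phi/2)\sin k\phi=1+2\sum_{j=1}^{k-1}\cos j\phi+\cos k\phi$ for $k\ge1$, and $\sum_l\cos j\phi_l=0$ for $0<j<n$. Entrywise multiplication by $\sin((k_j-k_i)\phi)$ has norm at most $1$, being an average of two multiplications by diagonal unitaries on either side. The sign multiplier therefore has norm at most $\frac1n\sum_l|\cot(\phi_l/2)|\le\frac2\pi\log n+C$.

The Cauchy matrix $\sqrt{r_ir_j}/(r_i+r_j)$ is positive semidefinite with diagonal $1/2$. By Schur's theorem, it has norm $1/2$ as an entrywise multiplier. On a block with fixed $b_i>b_j$, $\Theta$ is this matrix times $\sqrt{r_j/r_i}$. For $b_i<b_j$ the factor is $-\sqrt{r_i/r_j}$. For $b_i=b_j$ the factor is $\sqrt{r_j/r_i}$, and $1/2$ is subtracted.

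Each block thus has multiplier norm at most $Ce^{-|b_i-b_j|/2}$. Blocks with the same value of $b_i-b_j$ use disjoint rows and columns. Summing over this value bounds the multiplier norm of $\Theta$ by a constant. ∎

Define $Y(S)=H^{-1}(HSH)^{1/2}$. Then $Y(S)Y(S)^\top=S$, $Y(I)=I$, and $B=V^\top Y(S)^{-1}V$.

**Lemma 6.** *Let $S_\tau\succ0$, $0\le\tau\le1$, be a smooth path. Put $Y=Y(S_\tau)$, $R=HY$ and $E=Y^{-1}\dot SY^{-\top}$. In an eigenbasis of $R$, we have $Y^{-1}\dot Y=\mathcal T(E)$, with $r_i$ the eigenvalues of $R$. For $x\ne0$, the angle between $Y(S_0)^{-1}x$ and $Y(S_1)^{-1}x$ is at most $\int_0^1\|\mathcal T(E)\|\,d\tau$.*

*Proof.* Differentiating $R^2=HS_\tau H$ gives $\dot RR+R\dot R=RER$. Hence $Y^{-1}\dot Y=R^{-1}\dot R=\mathcal T(E)$. The vector $z=Y^{-1}x$ satisfies $\dot z=-Y^{-1}\dot Yz$, so its direction moves at speed at most $\|\mathcal T(E)\|$. ∎

**Lemma 7.** *Let $H\succ0$, and let $D\succ0$ be diagonal with entries occupying at most $n$ scales. Suppose $B=D^{-1}H$ has singular values in $[e^{-\delta},e^\delta]$, with $\delta\le1$. Then the angle between $x$ and $Bx$ is at most $2\delta(\pi^{-1}\log n+C)$.*

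*Proof.* Put $S=B^{-1}B^{-\top}$, so that $Y(S)=B^{-1}$ and $\|\log S\|\le2\delta$. Take $S_\tau=S^\tau$. The matrix $Y^{-1}S^{\tau/2}$ is orthogonal, so $\|E\|=\|\log S\|$. Also $e^{-2\delta}D^2\preceq R^2\preceq e^{2\delta}D^2$, so the eigenvalues of $R$ occupy at most $3n$ scales. Apply Lemmas 5 and 6. ∎

### A.2 Upper Bounds from Section 3

**Proof of Proposition 3.** Rescale so that $\eta=1$ and $1\le\|x_0\|\le d^3$. Replace $x_t,y_t,B$ by $\Delta x_t,\Delta y_t,\Delta B\Delta^{-1}$. It suffices to bound the new $\sum_t\|x_t\|^2$. Iteration (1) becomes $x_{t+1}=x_t-u_t$, with $u_t(i)=y_t(i)/\omega_t(i)$, where $\omega_t(i)$ is nondecreasing in $t$ and
$$
|u_t(i)|\le\Gamma,\qquad \Gamma^{-2}\sum_{s\le t}y_s(i)^2\le\omega_t(i)^2\le4+\sum_{s\le t}y_s(i)^2 .
$$
Below, $\Pi$ denotes any quantity bounded by $(d\Gamma)^{C(\gamma)}$. Put
$$
K=9/\gamma,\qquad\Omega_t=\operatorname{diag}(\max\{\omega_t(i),K\}),\qquad J_t=\{i:\omega_t(i)<K\}.
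$$
The vector $v_t=u_t-\Omega_t^{-1}y_t$ is supported on $J_t$, and $\|v_t\|\le\|u_t\|$. For any $\Omega\succeq KI$ and $u=\Omega^{-1}z+v$, expanding the square gives
$$
\|z-Bu\|_{\Omega^{-1}}^2\le\|z\|_{\Omega^{-1}}^2-\gamma\|u\|^2+2\langle v,Bu\rangle. \tag{5}
$$
The same holds with $B^\top$ in place of $B$.

*Step 1: the steps are square summable.* Apply (5) with $z=y_t$. Since $Bu_t=y_t-y_{t+1}$,
$$
2\langle v_t,Bu_t\rangle\le\frac\gamma2\|u_t\|^2+\frac2\gamma\sum_{i\in J_t}(y_t(i)-y_{t+1}(i))^2.
$$
For each $i$, the times with $i\in J_t$ form an initial segment. Over this segment $\sum_ty_t(i)^2\le\Gamma^2K^2$. The single step leaving it, if there is one, contributes at most $\|Bu_t\|^2\le9d\Gamma^2$. Since $\Omega_t$ is nondecreasing, (5) telescopes to $\sum_t\|u_t\|^2\le\Pi$.

*Step 2: the linear propagator.* Fix $T\ge1$ and put $w=\|\Omega_T\|$. For a nonzero solution of $z_{t+1}=(I-B\Omega_t^{-1})z_t$, set
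$$
\phi_t=\|z_t\|_{\Omega_t^{-1}}^2,\qquad r_t=\|\Omega_t^{-1}z_t\|/\|z_t\|.
$$
Cauchy–Schwarz gives $\|\Omega_t^{-1}z_t\|^2\ge r_t\phi_t$. By (5) with $v=0$,
$$
\phi_{t+1}\le(1-\gamma r_t)\phi_t,\qquad\text{while}\qquad\|z_{t+1}\|\le(1+3r_t)\|z_t\|. \tag{6}
$$
Thus $\phi_t\|z_t\|^{\gamma/3}$ is nonincreasing. For $t\le T$ we have $\|z_t\|^2/w\le\phi_t\le\|z_t\|^2$. Consequently the matrices $G_s=(I-B\Omega_{T-1}^{-1})\cdots(I-B\Omega_s^{-1})$, with $G_T=I$, satisfy
$$
\|G_s\|\le w^\nu,\qquad \nu=\frac1{2+\gamma/3}<\frac12.
$$

*Step 3: the iterates.* We have $y_T=G_0y_0-\sum_{s<T}G_{s+1}Bv_s$. For a unit vector $p$, put $q_s=B^\top G_s^\top p$. Then $\|q_s\|\le3w^\nu$ and $q_s=(I-B^\top\Omega_s^{-1})q_{s+1}$. Summing (5) for $B^\top$ gives
$$
\gamma\sum_{s<T}\|\Omega_s^{-1}q_{s+1}\|^2\le\|q_T\|^2_{\Omega_{T-1}^{-1}}+\sum_{s=1}^{T-1}\|q_s\|^2_{\Omega_{s-1}^{-1}-\Omega_s^{-1}}\le9w^{2\nu}\operatorname{tr}\Omega_0^{-1}\le\gamma dw^{2\nu}.
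$$
Since $\Omega_s$ equals $K$ on the support of $v_s$, we have $\langle q_{s+1},v_s\rangle=K\langle\Omega_s^{-1}q_{s+1},v_s\rangle$. Cauchy–Schwarz and Step 1 now give $|\langle p,y_T\rangle|\le\Pi w^\nu$. As $\|x_t\|\le\|y_t\|/\gamma$ and $w$ is nondecreasing in $T$, it follows that $\max_{t\le T}\|x_t\|\le\Pi w^\nu$.

*Step 4: closing the estimate.* Let $E_T=\sum_{t\le T}\|x_t\|^2$. Sum (4) over coordinates and use monotonicity to get $E_T\le\Pi w^{1+2\nu}$. On the other hand, $w^2\le K^2+9E_T$. Because $1+2\nu<2$, both $E_T$ and $w$ are at most $\Pi$, uniformly in $T$.

Under the additional hypothesis, every $J_t$ is empty. Then (6) applies to $z_t=y_t$ with $r_t\ge1/\Pi$, which gives the linear rate. ∎

**Proof of the upper bounds in Theorem 1.** Fix $\chi\in(0,1]$ with $a\chi<\pi^2$. Put $N=\lceil d^\chi\rceil$ and $\delta=\alpha/4$, and let $d$ be large. List the scales occupied by $D$ in decreasing order, and group them $N$ at a time. This partitions the coordinates into windows $I_1,\dots,I_m$, with $m\le\lceil d/N\rceil$. Write $B_{kl}$ for the corresponding blocks.

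By (2), $B=D^{-1/2}(I+X)D^{1/2}$ with $\|X\|\le2\delta$. For disjoint index sets $U,U'$, it follows that
$$
\|B_{UU'}\|\le2\delta\,\big(\max\nolimits_{U'}D_{ii}\big/\min\nolimits_UD_{ii}\big)^{1/2}. \tag{7}
$$
In particular, $\|B_{kl}\|\le2\delta e^{-N(l-k-1)/2}$ for $k<l$. Every block also has norm at most $2$.

Let $U=I_1\cup\dots\cup I_k$. By (7),
$$
B_{UU}B_{UU}^\top=(BB^\top)_{UU}-B_{UU^c}B_{UU^c}^\top\succeq(e^{-2\delta}-4\delta^2)I.
$$
The same lower bound holds for $B_{UU}^\top B_{UU}$. Restrict it to $I_k$ and apply (7) to $B_{U\setminus I_k,\,I_k}$. This gives $B_{kk}^\top B_{kk}\succeq(e^{-2\delta}-8\delta^2)I$.

Lemma 7 therefore applies to $B_{kk}$, with $n=N$ and parameter $\delta+O(\delta^2)$. It bounds the angle by $a\chi/(2\pi)+o(1)$, which stays below $\pi/2$. So every $B_{kk}$ is $2\gamma$-monotone for some $\gamma=\gamma(a,\chi)\in(0,1]$.

Put $\tau=\gamma/8$, and let $\Delta$ equal $\tau^{k-m}$ on $I_k$. The blocks of $\Delta B\Delta^{-1}$ are $\tau^{k-l}B_{kl}$. Its strictly lower part has norm at most $\sum_{j\ge1}2\tau^j\le\gamma/2$. Its strictly upper part has norm at most $\sum_{j\ge1}2\delta\tau^{-j}e^{-N(j-1)/2}=o(1)$. Proposition 3 applies with $\Gamma=\tau^{1-m}$, and yields
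$$
\mathcal E\le\exp\big(C\log d+Cd^{1-\chi}\big).
$$
For $a<\pi^2$, take $\chi=1$. For $a>\pi^2$, let $\chi$ increase to $\pi^2/a$. ∎

### A.3 Lower Bounds from Section 3

We will make a fixed fraction of the coordinates follow Adagrad's *ascent* on a scalar quadratic:
$$
\xi_0=1,\qquad\omega_t=\Big(\sum_{s\le t}\xi_s^2\Big)^{1/2},\qquad u_t=\xi_t/\omega_t,\qquad\xi_{t+1}=\xi_t+\eta u_t .
$$
For every $\eta>0$, with absolute constants,
$$
1+\eta\sqrt t\le\xi_t\le1+7\eta\sqrt t,\qquad\omega_t\asymp\sqrt{t+1}\,\xi_t. \tag{8}
$$
Indeed, $\xi_t$ increases, so $\omega_t\le\sqrt{t+1}\,\xi_t$, which gives the lower bound on $\xi_t$. For $t\ge1$ we have $\xi_{t+1}\le2\xi_t$, so (3) gives $\xi_{t+1}^2-\xi_t^2\le6\eta(\omega_t-\omega_{t-1})$. Hence $\xi_t^2\le\xi_1\xi_t+6\eta\sqrt t\,\xi_t$, which gives the upper bound. Finally, $\omega_t^2\ge\sum_{s\le t}(1+\eta^2s)$.

The next lemma says that perturbations of this trajectory grow only polynomially.

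**Lemma 8.** *For every $A\ge1$ there is $p\ge1$ such that the following holds for all $\eta,h>0$ and $t\ge0$. Suppose $0\le\epsilon'\le h$, $e_0=0$, and $|e_s|\le Ah(s+1)^p\xi_s$ for $s\le t$. Set*
$$
\omega_s'=\Big(\epsilon'^2+\sum_{k\le s}(\xi_k+e_k)^2\Big)^{1/2},\qquad u_s'=(\xi_s+e_s)/\omega_s' .
$$
*Then $\eta\sum_{s\le t}|u_s'-u_s|\le h(t+2)^p\xi_{t+1}$.*

*Proof.* Put $\Lambda_s=Ah(s+1)^p$ and $\Lambda=\Lambda_{t+1}$. The target bound is $\Lambda\xi_{t+1}/A$. The triangle inequality gives $|\omega_s'-\omega_s|\le2\Lambda_s\omega_s$, and therefore
$$
|u_s'-u_s|\le3\Lambda_s\xi_s/\omega_s'. \tag{9}
$$
Call $s$ *good* if $\Lambda_s\le1/4$. For good $s$, we have $\omega_s'\ge\omega_s/2$ and $|u_s'-u_s|\le6\Lambda_su_s$. Note also that $\eta\sum_{s\le t}u_s\le\xi_{t+1}$.

We choose $\tau\in(0,1/4]$ small, and then $p$ so that $\vartheta=(1-\tau)^p$ is small, both in terms of $A$. The implied constants below are absolute.

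*Case 1: $\vartheta\Lambda\le1/4$.* Indices with $s+1\le(1-\tau)(t+2)$ have $\Lambda_s\le\vartheta\Lambda$. They are good and contribute at most $6\vartheta\Lambda\xi_{t+1}$.

Fewer than $\tau(t+2)$ indices remain. If any do, then $t\ge3$, and the largest earlier index $s_0$ is at least $t/2$. By (8), each remaining $s$ has $\omega_s'\ge\omega_{s_0}/2\gtrsim\omega_t$. By (8) and (9), these indices contribute at most $C\tau\Lambda\eta\sqrt{t+1}\le C\tau\Lambda\xi_{t+1}$. The two contributions together meet the target.

*Case 2: $\Lambda>1/(4\vartheta)$.* Let $s_0\le t$ be the last good index, or $0$ if there is none. Then $|u_s'|\le3u_s$ for $s\le s_0$. If $s_0<t$, then $s_0+1$ is not good, so $(t+2)/(s_0+2)\le4\Lambda$.

We claim that $\sum_{s_0<s\le t}u_s'^2\lesssim\Lambda$. If $s_0=0<t$, the sum is at most $t\le8\Lambda$. If $1\le s_0<t$, then (3) and (8) bound it by
$$
2\log(\omega_t'/\omega_{s_0}')\le2\log(C\Lambda\,t/s_0)\le2\log(C\Lambda^2).
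$$
By Cauchy–Schwarz,
$$
\eta\sum_{s\le t}|u_s'-u_s|\le4\xi_{t+1}+C\eta\sqrt{t\Lambda}\lesssim\sqrt\Lambda\,\xi_{t+1}.
$$
This meets the target when $\vartheta$ is small enough. ∎

**Proof of Theorem 2.** All constants may depend on $a_0$, but not on $\alpha$.

*Step 1: a rotation that reverses every sign.* Choose $\varphi\in(\pi/2,\pi)$ with $2\pi\varphi<a_0$. Put $\sigma=-\frac13\cos\varphi$, and choose an integer $b$ with $(b-1)^{-1/2}\le\sigma$. In $\mathbb R^b$, let $\mathbf 1$ be the all-ones vector and $\mathbf e_1$ the first basis vector. Define
$$
v=\frac{\mathbf 1-b\,\mathbf e_1}{\sqrt{b-1}},\qquad Q=\frac{v\mathbf 1^\top-\mathbf 1v^\top}{b}.
$$
The vectors $v$ and $\mathbf 1$ are orthogonal and have equal length. So $Q$ is skew-symmetric with eigenvalues in $\{0,\pm i\}$, and $e^{\varphi Q}\mathbf 1=\cos\varphi\,\mathbf 1+\sin\varphi\,v$. Every entry of this vector is at most $-2\sigma$.

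*Step 2: the instance.* Put $N=e^{a_0/\alpha}$, $\beta=\varphi/\log N<1$, and $\zeta=1+1/(2N)$. Define real matrices $F_l$ by
$$
F(z)=\exp\!\big(-\beta Q\log(1-(1-1/N)z)\big)=\sum_{l\ge0}F_lz^l .
$$
Then $F_0=I$ and $F(1)=e^{\varphi Q}$. The norm $\|F_l\|$ is at most the $l$th coefficient of $(1-(1-1/N)z)^{-\beta}$. Hence
$$
\|F_l\|\le\beta\quad(l\ge1),\qquad\sum_l\|F_l\|\zeta^l\le(2N)^\beta\le2e^\pi. \tag{10}
$$
For $|z|\le1$, the logarithm has imaginary part in $(-\pi/2,\pi/2)$. Since $F(z)$ is normal, $\|F(z)^{\pm1}\|\le e^{\pi\beta/2}$.

Let $n=\lfloor d/(6b)\rfloor$, and use $6n$ blocks of size $b$. Any leftover coordinates are decoupled, have $H=D=1$, and start at the minimizer. They never move, so we ignore them. For a small constant $q>0$, define
$$
D_{jj}=q^jI_b,\qquad H_{jk}=H_{kj}^\top=q^jF_{j-k}\quad(j\ge k).
$$
By (10), $\|D^{-1/2}HD^{-1/2}-I\|\lesssim\sqrt q$. Thus $H\succ0$ and $\kappa\le e^{Cd}$.

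The matrix $B=D^{-1}H$ equals $L+U$. Here $L$ is the lower block Toeplitz matrix of $F$, and $U$ has blocks $q^lF_l^\top$ on its $l$th superdiagonal. The inverse of $L$ is the lower block Toeplitz matrix of $F^{-1}$. The norm of a block Toeplitz matrix is at most the supremum norm of its symbol, so $\|L^{\pm1}\|\le e^{\pi\beta/2}$. Also $\|U\|\le2\beta q$.

Hence $S=B^{-1}B^{-\top}$ has log condition number at most
$$
(2\pi+Cq)\beta=(2\pi+Cq)\varphi\,\alpha/a_0<\alpha
$$
for small $q$. The EGOP for $\rho=\mathcal N(\theta^*,S)$ is $D^2$. Perturbing $S$ slightly makes the EGOP diagonal with distinct entries, while keeping the anisotropy below $\alpha$. Its eigenbasis is then the standard basis, up to signs and order, which do not affect Adagrad. We analyze (1) with the unperturbed $D$, which describes the same iterates.

For $j>n$, the $j$th block of $B\mathbf 1$ differs from $F(1)\mathbf 1$ by at most $\sqrt b\,(2e^\pi\zeta^{-n}+2q)$. This is at most $\sigma$ when $q$ is small and $d\ge CN$. For each coordinate $i$ in these blocks, we therefore have $(B\mathbf 1)(i)=-\sigma_i$ with $\sigma_i\ge\sigma$.

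Write $j(i)$ for the block containing $i$. By (10), there is a constant $A\ge1$ such that, for every $i$,
$$
\sum_{i'}|B_{ii'}|\,\zeta^{|j(i)-j(i')|}\le\sigma A. \tag{11}
$$
Start from $x_0=\mathbf 1$.

*Step 3: the case $\epsilon\le\sigma q^{9n/2}$.* Call blocks $n<j\le4n$ the *bulk*. Let $\ell(j)\le2n$ be the distance from $j$ to the nearest block outside the bulk, and put $h_j=2\zeta^{-\ell(j)}$. With $p$ from Lemma 8 and $z_t=x_t-\xi_t\mathbf 1$, we claim that
$$
|z_t(i)|\le h_{j(i)}(t+1)^p\xi_t. \tag{12}
$$
Outside the bulk, this follows from $|z_t(i)|\le2\eta t\le2\sqrt t\,\xi_t$.

Inside the bulk we use induction on $t$, starting from $z_0=0$. For $i$ in block $j$,
$$
y_s(i)=-\sigma_i(\xi_s+e_s),\qquad e_s=-(Bz_s)(i)/\sigma_i.
$$
Since $h_{j'}\le h_j\zeta^{|j-j'|}$, inequalities (11) and (12) give $|e_s|\le Ah_j(s+1)^p\xi_s$ for $s\le t$. By (1),
$$
z_{t+1}(i)=\eta\sum_{s\le t}(u_s'-u_s),\qquad\text{with}\quad\epsilon'=\frac{\epsilon}{\sigma_iq^j}\le q^{n/2}\le h_j
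$$
provided $q\le1/16$. Lemma 8 completes the induction.

Blocks $2n<j\le3n$ have $\ell(j)\ge n$. Their coordinates satisfy $x_t(i)\ge\xi_t/2\ge1/2$ as long as $4(t+1)^p\le\zeta^n$. This range includes all $t\le e^{cd/N}$. These blocks contain one sixth of the coordinates, so $\|x_t\|^2\ge\|x_0\|^2/24$.

*Step 4: the case $\epsilon>\sigma q^{9n/2}$ and $\eta\le e^d$.* For $t\le e^d$ we have $\|x_t\|_\infty\le2e^{2d}$. By (11), each coordinate in the last $n$ blocks moves by at most $2Ae^{4d}q^{n/2}$ in total up to this time. Take $q\le e^{-120b}$. Since $d\le12bn$, the movement is at most $2Ae^{-d}\le1/2$. Again $\|x_t\|^2\ge\|x_0\|^2/24$. ∎

**Proof of the lower bound in Theorem 1.** For $\pi^2<a_0<a$ and large $d$, Theorem 2 gives $\mathcal E^*(d,a/\log d)\ge\frac1{25}\exp(cd^{1-a_0/a})$. Let $a_0$ decrease to $\pi^2$. ∎

### A.4 Proofs from Section 4

Let $Z$ be a $d\times M$ standard Gaussian matrix, and put $S(Z)=ZZ^\top/M$ and $\delta=6\sqrt{d/M}$. We take $M/d$ large enough that $\delta$ is small. We use two standard facts:

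- A $K$-Lipschitz function of $Z$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2K^2}$.
- The singular values of $Z$ lie in $\sqrt M\pm(\sqrt d+s)$ with probability at least $1-2e^{-s^2/2}$.

The second fact shows that $\mathcal G=\{Z:\|S(Z)-I\|\le\delta\}$ has probability at least $1-2e^{-d}$.

**Lemma 9.** *For every $H\succ0$, with probability at least $1-Ce^{-d}$, we have $\|Y(S(Z))-I\|\le C\sqrt{d/M}$.*

*Proof.* By rotation invariance, assume $H$ is diagonal. Lemmas 5 and 6 give
$$
\|\dot Y\|_F\le\|Y\|\,\|Y^{-1}\|^2\,\|\dot S\|_F. \tag{13}
$$
So $Y$ is $3$-Lipschitz in Frobenius norm on the convex set $\{\|S-I\|\le1/2\}$. Hence $Z\mapsto Y(S(Z))$ is $9/\sqrt M$-Lipschitz on $\mathcal G$.

On $\mathcal G$, operator monotonicity gives $(1-\delta)H\preceq(HS(Z)H)^{1/2}\preceq(1+\delta)H$. Thus the diagonal entries of $Y(S(Z))$ lie in $[1-\delta,1+\delta]$. By Kirszbraun's theorem, the map extends to all $Z$ with the same Lipschitz constant. Clip the diagonal entries of the extension to this interval, and call the result $\tilde Y$. Now average over diagonal sign matrices $\Sigma$:
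$$
\bar Y(Z)=2^{-d}\sum_\Sigma\Sigma\,\tilde Y(\Sigma Z)\,\Sigma .
$$
The set $\mathcal G$ is sign invariant, and $Y(\Sigma S\Sigma)=\Sigma Y(S)\Sigma$. So $\bar Y$ is still a $9/\sqrt M$-Lipschitz extension. Its mean is diagonal, and therefore $\|\mathbb E\bar Y-I\|\le\delta$.

Apply Gaussian concentration to $\langle u,\bar Yv\rangle$, for $u,v$ in a $1/4$-net of the sphere with at most $9^d$ points. A union bound gives $\|\bar Y-\mathbb E\bar Y\|\le C\sqrt{d/M}$ with probability at least $1-2e^{-d}$. ∎

**Proof of Theorem 4.** Rescale so that $\varsigma=1$. The empirical EGOP is $HS_1H$, where
$$
S_1=S_0+\mu\mu^\top+\bar z\mu^\top+\mu\bar z^\top,
$$
$S_0=S(Z)$, and $\bar z$ is the mean of the columns of $Z$. With probability at least $1-Ce^{-d}$, we have $Z\in\mathcal G$, $2\|\bar z\|\le\delta$, and the conclusion of Lemma 9. We condition on these events.

On the segment from $S_0$ to $S_1$, all eigenvalues lie in $[1-2\delta,2+2\delta]$, and $\|\dot S\|_F\le\|\mu\|^2+\delta$. By Lemma 6, Lemma 9 and the Frobenius bound in Lemma 5, the angle between $x$ and $Bx$ is at most
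$$
C\delta+\frac{1+\delta}{1-2\delta}\le1.1 .
$$
The singular values of $B$ lie in $[2/3,2]$, so $B$ is $\frac14$-monotone. Proposition 3 with $\Delta=I$ proves part 1.

For random initialization, each $y_0(i)$ is Gaussian with bounded mean and standard deviation in $[2/3,2]$. With probability at least $1-C/d$,
$$
\min_i|y_0(i)|\ge d^{-2},\qquad d/2\le\|x_0\|^2\le4d. \tag{14}
$$
We may assume $d$ is large, since otherwise the probability bounds in parts 2 and 3 are vacuous. The last assertion of Proposition 3 then proves part 2.

For part 3, Lemma 9 and (13) give
$$
\delta_0:=\|I-B^{-1}\|\le C(\delta+\|\mu\|^2).
$$
The hypotheses make $\delta_0\sqrt{\log d}$ as small an absolute constant as we wish. Put
$$
\psi_i=2+x_0(i)^2+\max\{0,-\log|y_0(i)|\}.
$$
Since $\mathbb E\psi_i^2\le C$, we have $\|\psi\|^2\le Cd$ with probability at least $0.99$. Assume this and (14).

Fix $T$, and write $u_t=x_t-x_{t+1}$ and $e_t=y_t-x_t$. Define
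$$
W_i^2=\sum_{t\le T}y_t(i)^2,\qquad E_i^2=\sum_{t\le T}e_t(i)^2,\qquad \ell_i=1+2\log\frac{W_i}{|y_0(i)|}.
$$
Then $\|E\|\le\delta_0\|W\|$, and (3) gives $\sum_{t\le T}u_t(i)^2\le\ell_i$.

In each coordinate, $x_{t+1}^2=x_t^2-2u_ty_t+2u_te_t+u_t^2$ and $u_ty_t\ge0$. Therefore
$$
X_i^2:=\max_{t\le T}x_t(i)^2\le x_0(i)^2+2E_i\sqrt{\ell_i}+\ell_i .
$$
Next, (3) and (4) give
$$
W_i^2-W_iE_i\le\sum_{t\le T}x_t(i)y_t(i)\le W_i\,(1+X_i^2/2).
$$
Combining these inequalities, and using $\log W_i\le W_i/2$, we obtain
$$
W_i\le2\psi_i+4E_i\sqrt{\ell_i}.
$$
If $\|W\|\le d^2$, then $\ell_i\le1+8\log d$ by (14). The last display then implies $\|W\|\le2\|\psi\|+\frac12\|W\|$, so $\|W\|\le4\|\psi\|\le C\sqrt d$.

The condition $\|W\|\le d^2$ holds at $T=0$. It passes from $T$ to $T+1$, because $\|y_{T+1}\|\le\|y_T\|+2\sqrt d$. Thus $\sum_t\|y_t\|^2\le Cd$. Together with (14), this gives $\mathcal E\le C$. ∎
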